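# Unknown observation stages and the limits of consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study games with purely informational externalities in which each link is observed on an exogenous, infinite, random set of stages. Given the laws of these sets, expected limit payoffs coincide in all games if and only if the links whose law is carried by a free filter form a strongly connected graph. We also consider two players, one of whom always observes the other, with payoffs in $[0,1]$. We compute the worst-case payoff gap for stationary ergodic laws when there are two actions, and for Markov laws when actions are unrestricted. If a Markov schedule is drawn independently and privately, and allows arbitrarily long runs of observation, any positive discount factor eliminates the gap.

*JEL classification:* C72; C73; D83

## 1. Introduction

Most results on consensus among Bayesian players rest on imitation. A player can copy a neighbor, and so should eventually do as well as she does. In many settings, however, players look at their neighbors only from time to time, and the neighbors do not know when. We ask which patterns of observation preserve the argument.

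Rosenberg, Solan and Vieille (2009), henceforth RSV, prove that all players in a connected population have the same expected limit payoff. Their notion of observation requires that the observer identify some limit actions of her neighbor, and that the neighbor know which ones. They show that observing infinitely often is not enough. In their example, a player is watched either at all odd stages or at all even stages.

RSV note that their condition depends on the strategies, and not only on the primitives. Their example leaves open whether the obstruction is periodicity, a low frequency of observation, or something else, and how large the failure can be.

Call the set of stages at which a link is observed its *schedule*. We have three main findings.

(1) *An exact criterion.* Call a link reliable if its schedule almost surely belongs to a fixed free filter on the integers. If schedules may be correlated with signals and payoffs, as in RSV's example, equality of expected limit payoffs is guaranteed exactly when the reliable links connect the population. Frequency does not decide reliability. A link observed at each stage independently with probability $0.999$ is unreliable, while some stationary schedules of density below $0.001$ are reliable.

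(2) *The size of the failure.* Consider two players, one of whom always observes the other, and payoffs in $[0,1]$. With two actions and a stationary ergodic schedule, the worst-case gap between expected limit payoffs is $1/(2K)$. Here $K$ is the least number of copies of the schedule that can be coupled to have a finite intersection with positive probability. With unrestricted actions and a Markov schedule, the worst-case gap is the frequency of unobserved stages.

(3) *The role of patience.* For two myopic players, the criterion is unchanged if the observer draws her schedule privately before play, independently of everything else. For forward-looking players this is false. If such a schedule is Markov and allows arbitrarily long runs of observation, the gap is zero for every positive discount factor.

Section 2 contains the model and the results. Section 3 applies them and discusses earlier work. The lower bounds are constructed in Section 4, and the proofs are completed in Section 5.

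## 2. Model and main results

### 2.1. Setup

We use the model of RSV, with standard Borel parameter and signal spaces. There is a finite set $I$ of at least two players, a parameter $\omega$ with a common prior, and a compact metric action set $A$. The common utility function $u(\omega,a)$ is measurable and is continuous in $a$, and $\max_a|u(\cdot,a)|$ is square integrable.

At stage $n\in\mathbf N=\{1,2,\dots\}$, player $i$ receives a private signal and chooses an action $a^i_n$. She need not observe her payoff $u(\omega,a^i_n)$. The discount factor is $\delta\in[0,1)$. For $\delta>0$, equilibrium means Nash equilibrium. For $\delta=0$, it means that all actions played are almost surely myopically optimal.

Let $\mathcal H^i$ be all the information that player $i$ eventually has, and $q^i$ her belief about $\omega$ given $\mathcal H^i$. Write $u(q,a)=\int u(\omega,a)\,q(d\omega)$. Her *limit payoff* is $V^i=\max_a u(q^i,a)$, and $BR(q^i)$ is the set of maximizers. The set of limit points of $(a^i_n)_n$ is denoted by $A^i_*$.

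Proposition 2.1 of RSV states that $A^i_*\subseteq BR(q^i)$ a.s. in every equilibrium. Hence every $\mathcal H^i$-measurable action $\alpha$ satisfies

$$\mathbf E[u(\omega,\alpha)\mid\mathcal H^i]=u(q^i,\alpha)\le V^i,\quad\text{with equality when }\alpha\in A^i_*. \tag{1}$$

By compactness, continuity and dominated convergence, it also gives

$$u(q^i,a^i_n)\to V^i\ \text{ a.s.},\qquad \mathbf E\,u(\omega,a^i_n)\to\mathbf E V^i. \tag{2}$$

### 2.2. Observation schedules

Identify subsets of $\mathbf N$ with points of the compact space $\{0,1\}^{\mathbf N}$. A *schedule law* is a Borel probability $\mu$ on this space that is carried by infinite sets. A *network* is a directed graph $G$ on $I$, with a schedule law $\mu_{ij}$ for each link $i\to j$. Connected always means strongly connected.

In a *game on the network*, the parameter determines sets $T_{ij}$ with laws $\mu_{ij}$. At stage $n+1$, player $i$ learns whether $n\in T_{ij}$, and if so she learns $a^j_n$. Players may receive any other signals. The schedules may be correlated with one another, with signals and with payoffs.

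A *free filter* is a family of infinite subsets of $\mathbf N$ that contains all cofinite sets and is closed under supersets and finite intersections.

**Definition 2.1.** A law $\mu$ is *reliable* if some free filter contains a Borel set of $\mu$-measure one. The *index* $K(\mu)$ is the least $K$ for which there are random sets $T_1,\dots,T_K$, each with law $\mu$, whose intersection is finite with positive probability. If there is no such $K$, the index is $\infty$.

Lemma 5.1 shows that $\mu$ is reliable if and only if $K(\mu)=\infty$.

For a schedule $T$, let $\chi_n=1_{\{n\in T\}}$. Stationarity and ergodicity refer to the process $(\chi_n)$. We call $\mu$ *Markov* if $(\chi_n)$ is a stationary Markov chain of some order $r\ge1$, irreducible on the words of length $r$ that have positive probability. We then write $p=\mathbf P(\chi_1=1)$.

### 2.3. Main results

Let $G^*$ be the graph on $I$ formed by the links with reliable laws.

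**Theorem 2.2.** *Fix $\delta\in[0,1)$ and a network with $G$ connected.*

(a) *If $G^*$ is connected, then in every equilibrium of every game on the network, $\mathbf EV^i=\mathbf EV^j$ for all $i,j$. Moreover, $A^j_*\cap BR(q^i)\neq\emptyset$ a.s. for every reliable link $i\to j$.*

(b) *If $G^*$ is not connected, some game on the network has an equilibrium with unequal expected limit payoffs. The game has two actions, payoffs in $\{0,1\}$ and mutually independent schedules. With positive probability, a player knows that the only limit action of one of her neighbors is suboptimal. If $\delta=0$, all equilibria of this game induce the same play a.s.*

The proof of (a) shows that a reliable link satisfies RSV's Definition 2.2, up to null sets, under every strategy profile. By (b), applied to two players, no other law has this property. For exogenous schedules, reliability is therefore their condition expressed in terms of primitives.

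We next measure the failure. In the *two-player network*, player 1 observes player 2 at every stage, and player 2 observes player 1 on a schedule $T$ with law $\mu$. Payoffs lie in $[0,1]$. The *gap* of an equilibrium is $\mathbf EV^1-\mathbf EV^2$, which is non-negative by (4) below. The *worst-case gap* in a class of games is the supremum over these games and their equilibria, for a given $\delta$.

**Theorem 2.3.** *Consider the two-player network, with any $\delta\in[0,1)$.*

(a) *With two actions, the worst-case gap is at most $1/(2K(\mu))$. Equality holds if $\mu$ is stationary and ergodic.*

(b) *With unrestricted action sets and $\mu$ Markov, the worst-case gap is $1-p$. Finite action sets suffice to approach it.*

In these lower bounds, Nature tells player 1 something about the schedule. We now rule this out. The schedule is *private* if the parameter is a pair $(\omega_0,T)$ of independent variables, payoffs depend only on $\omega_0$, and signals consist of functions of $\omega_0$, the observed actions, and player 2's information on $T$. It is *pre-selected* if player 2 learns $T$ at stage 1. It is *revealed day by day* if she learns $\chi_n$ only at stage $n+1$.

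For a Markov law, two frequencies matter. The first is that of stages known two periods ahead to be unobserved:

$$\beta=\mathbf P\big(\mathbf P(\chi_n=1\mid\chi_1,\dots,\chi_{n-2})=0\big),\qquad n\ge r+2.$$

For the second, say that a finite set $R$ *excludes* $n$ if $\mathbf P(R\cup\{n\}\subseteq T)=0$, and put

$$\beta'=\lim_{n\to\infty}\mu\big(\{t:\ t\cap[1,n-2]\text{ excludes }n\}\big).$$

The sequence is non-decreasing by stationarity. Thus $\beta'$ counts the stages at which earlier *observations* make a new one impossible. We have $\beta'\le\beta\le1-p$.

**Theorem 2.4.** *Consider the two-player network with a private schedule.*

(a) *Let $\delta=0$ and let the schedule be pre-selected. The worst-case gap is zero if and only if $\mu$ is reliable. If $\mu$ is Markov, it equals $1-p$.*

(b) *Let $\delta=0$ and let the schedule be Markov and revealed day by day. The worst-case gap is $\beta$.*

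(c) *Let $\delta>0$ and let the schedule be Markov, with either timing. The gap is at most $\beta'$. In particular, it is zero if a run of $r+1$ consecutive observations has positive probability.*

The idea behind (c) is that a forward-looking observer can pretend to be away while she is watching. Late in the game this costs almost nothing, so what her neighbor does unobserved cannot be worth much to her. We do not know whether the bound in (c) is attained when $\beta'>0$.

By contrast, RSV's result on observed payoffs (their Theorem 2.4) extends to all schedules.

**Proposition 2.5.** *Consider an equilibrium of a game on a network with $G$ connected. If $u(\omega,a^i_n)$ is $\mathcal H^i$-measurable for all $i$ and $n$, then $V^i=V^j$ a.s. for all $i,j$.*

## 3. Applications and related literature

### 3.1. Random sampling

Let the $\chi_n$ be i.i.d. with mean $p\in(0,1)$. Then $K(\mu)=\lceil1/(1-p)\rceil$. Indeed, each copy misses a set of density $1-p$, so $k$ copies have an infinite intersection when $k(1-p)<1$. When $k(1-p)\ge1$, cover a circle of length one by $k$ arcs of length $1-p$. At each stage draw an independent uniform point, and let the $l$th copy miss the stage if the point lies in the $l$th arc.

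The worst-case gaps in the two-player network are therefore as follows.

| Class of games | $\delta=0$ | $\delta>0$ |
|---|---|---|
| Two actions | $1/(2\lceil1/(1-p)\rceil)$ | $1/(2\lceil1/(1-p)\rceil)$ |
| All games | $1-p$ | $1-p$ |
| Private, pre-selected | $1-p$ | $0$ |
| Private, day by day | $0$ | $0$ |

RSV mention random sampling and pre-selected visits as cases covered by their condition. The last row agrees with the first claim. The second claim holds for a calendar known to both players, but the third row shows that it fails for a privately drawn one.

### 3.2. Recurring visits

Take distinct primes $b_1,b_2,\dots$ with $\sum_l1/b_l<\eta$, and independent uniform residues $\varphi_l$ modulo $b_l$. Let

$$T=\{n:\ n\equiv\varphi_l\ (\mathrm{mod}\ b_l)\text{ for some }l\}.$$

This schedule is stationary, and each stage is observed with probability less than $\eta$. Given any $k$ realizations, choose the $l$th progression from the $l$th realization. These progressions have infinitely many common points by the Chinese remainder theorem. The law is thus reliable, however small $\eta$ is.

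If only finitely many primes are used, finitely many shifts of $T$ have an empty intersection, and reliability is lost.

### 3.3. Earlier work

The closest earlier result is the example in Section 4.4 of RSV. It is essentially the case $K=2$ of Section 4.1 below. Our longer chain of types is in the spirit of Rubinstein (1989).

Heifetz (1996) and Koessler (2001) study consensus when messages may be lost. Tsakas and Voorneveld (2011) show that it can fail when the communication protocol is not commonly known. Gonczarowski and Moses (2023) recover agreement under timing frictions by relaxing the definition of common knowledge.

With observation at every stage, Mueller-Frank (2013) and Mossel, Sly and Tamuz (2015) prove further agreement theorems, and Sugiura (2026) characterizes the networks that ensure consensus under the sure-thing principle. To our knowledge, neither the schedule laws that guarantee consensus nor the worst-case gaps have been determined before.

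Like RSV's example, ours involve indifference in the limit. This is unavoidable: if $BR(q^j)$ is a singleton, the actions of $j$ converge, and any infinite schedule reveals their limit. Section 4.2 shows that ties at finite stages are not needed for Theorem 2.2(b).

## 4. Examples

We use the following remark repeatedly. Suppose that strategies depend only on exogenous signals, and that every action played is myopically optimal given all the player's information. A deviation then changes nothing that the player learns, so the profile is an equilibrium for every $\delta$.

### 4.1. Two actions

Let $G$ be connected and $G^*$ not connected. Some player cannot reach everyone along reliable links. Let $U$ be the set of players she can reach, herself included, and let $J=I\setminus U$. The set $D$ of links from $U$ to $J$ is non-empty and contains no reliable link.

**Schedules.** For $e\in D$, take $K_e=K(\mu_e)$ copies $(T_{e,l})_{l\le K_e}$ whose intersection is finite with positive probability. Draw these families independently across $e$, and denote the collection by $Z$. Choose $n_0\ge2$ such that the event

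$$\Gamma=\Big\{\bigcap\nolimits_lT_{e,l}\subseteq[1,n_0-1]\text{ for all }e\in D\Big\}$$

has probability $\rho>0$.

Put $K=\prod_eK_e$, and identify each $k\in\{1,\dots,K\}$ with a vector $(k_e)_{e\in D}$, where $1\le k_e\le K_e$. Let $R_k=\bigcup_eT_{e,k_e}$. On $\Gamma$, every $n\ge n_0$ lies outside some $R_k$. Let $c_n$ be the least such $k$.

Independently, draw $\kappa$ uniformly from $\{1,\dots,K\}$ and $\theta$ uniformly from $\{-1,1\}$. The true schedule of $e\in D$ is $T_{e,\kappa_e}$. Draw the remaining schedules independently of each other and of everything else. All schedules are then mutually independent and have the required laws.

**Payoffs and signals.** Let $A=\{-1,1\}$ and $u=1_{\{a=\theta\}}$. Set

$$m=\begin{cases}\kappa&\text{if }\theta=1,\\ \kappa-1&\text{if }\theta=-1.\end{cases}$$

Players in $J$ are told $Z$ at stage 1. On $\Gamma$, they are told $m$ at stage $n_0$. Apart from observation along links, there are no other signals.

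**Strategies.** Players in $U$ always play $-1$. Players in $J$ play

$$x_n=\begin{cases}1&\text{if }\Gamma\text{ holds},\ n\ge n_0\text{ and }c_n\le m,\\-1&\text{otherwise.}\end{cases}$$

A player in $J$ learns nothing about $\theta$ from her links. If she has not been told $m$, or if $0<m<K$, she finds both values of $\theta$ equally likely. If $m=0$, she knows that $\theta=-1$ and plays $-1$. If $m=K$, she knows that $\theta=1$ and plays $1$. Her actions are thus optimal.

A player in $U$ sees $x_n$ only if $n\in R_\kappa$. In that case $c_n\ne\kappa$ whenever $c_n$ is defined, so $x_n$ is the same for $m=\kappa$ and $m=\kappa-1$. Her information is therefore a function of $Z$, $\kappa$ and the schedules. It is independent of $\theta$, and her action is optimal too.

The profile is an equilibrium for every $\delta$. Since $\mathbf P(m\in\{0,K\})=1/K$,

$$\mathbf EV^j-\mathbf EV^i=\frac{\rho}{2K},\qquad j\in J,\ i\in U. \tag{3}$$

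As $G$ is connected, some player in $J$ observes a player in $U$. On $\Gamma\cap\{m=K\}$, she knows that this neighbor's constant action is wrong.

### 4.2. Removing the ties

Fix $\eta\in(0,1)$. Add an independent variable $\xi$ with

$$\mathbf P(\xi=(n,b))=b\,\eta\,10^{-n}\quad(n\in\mathbf N,\ b\in\{1,2\}),\qquad\mathbf P(\xi=\infty)=1-\eta/3.$$

The payoff is now $1_{\{a=\theta'\}}$, where $\theta'=\theta$ if $\xi=\infty$, $\theta'=x_n$ if $\xi=(n,1)$, and $\theta'=-1$ if $\xi=(n,2)$.

If $\xi=(n,b)$, everyone is told $\theta'$ at stage $n+1$. If $b=2$, the players in $J$ are told already at stage $n$. A player who has been told $\theta'$ plays it. The others play as before.

Consider a player who has not been told $\theta'$ by stage $n$. She has seen only actions of the original profile. Let $\mathcal G$ be her stage-$n$ information in the original game. Her preference is determined by the sign of

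$$\Delta=\mathbf E[\theta'\,1_{\{\text{not told by stage }n\}}\mid\mathcal G].$$

The values $\xi=(l,b)$ with $l>n$ contribute at most $\eta10^{-n}/3$ in absolute value. For a player in $J$, we have $x_n\mathbf E[\theta\mid\mathcal G]\ge0$, and so

$$x_n\Delta\ge\eta10^{-n}(1-\tfrac13)>0.$$

For a player in $U$, we have $\mathbf E[\theta\mid\mathcal G]=0$, and so

$$\Delta\le\eta10^{-n}(1-2+\tfrac13)<0.$$

Every prescribed action is now the unique myopic best reply. The profile is an equilibrium for every $\delta$. For $\delta=0$, induction on the stage shows that every equilibrium induces this play a.s.

On $\{\xi\neq\infty\}$ all limit payoffs equal one, and on $\{\xi=\infty\}$ they are as before. The difference in (3) is multiplied by $1-\eta/3$.

### 4.3. Many actions

In this example, every action that player 2 sees from some stage on is worthless, although player 1 has a positive expected payoff. We first couple copies of a Markov chain so that their proportions are nearly constant. The proof combines systematic sampling (Madow, 1949) with a rounding estimate familiar from load balancing (Rabani, Sinclair and Wanka, 1998).

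**Lemma 4.1.** *Let $Q$ be an irreducible transition matrix on a finite set $\mathcal Y$, with invariant law $\pi$. There is a constant $C$ such that, for every $K$, some Markov chain $(Y^1_n,\dots,Y^K_n)$ has the following properties. Each coordinate has initial law $\pi$. Given the past of the vector, $Y^k_{n+1}$ has law $Q(Y^k_n,\cdot)$. The counts $N_n(y)=|\{k:Y^k_n=y\}|$ satisfy $\|N_n-K\pi\|_1\le C$ for all $n$.*

**Proof.** To assign states with law $\lambda$ to $L$ copies, cut a circle of length one into half-open arcs of lengths $\lambda(y)$. Place the copies at $L$ equally spaced points, rotated uniformly. Each copy has law $\lambda$, and each count is within one of $L\lambda(y)$.

Use this procedure initially with $\lambda=\pi$. At each later step, apply it to the copies in each state $y$, with $\lambda=Q(y,\cdot)$. Then $N_{n+1}=N_nQ+e_n$ with $\|e_n\|_1\le|\mathcal Y|^2$, and

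$$N_n-K\pi=(N_1-K\pi)Q^{n-1}+\sum_{l<n}e_lQ^{n-1-l}.$$

The first term has norm at most $|\mathcal Y|$. All copies in a cyclic class of $Q$ move to the next class, so $e_l$ sums to zero on each class. Powers of $Q$ decay geometrically on such vectors. This bounds the sum independently of $K$ and $n$. $\square$

Let $\mu$ be Markov and $n_0=r+2$. For $n\ge n_0$, use one of two specifications.

(i) $Y_n=(\chi_{n-r+1},\dots,\chi_n)$, and $\mathcal Y_0$ consists of the words ending in $0$.

(ii) $Y_n=(\chi_{n-r-1},\dots,\chi_{n-2})$, and $\mathcal Y_0$ consists of the words $y$ with $\mathbf P(\chi_n=1\mid Y_n=y)=0$.

In both cases $(Y_n)$ is a stationary irreducible chain, and $Y_n\in\mathcal Y_0$ implies $n\notin T$ a.s. The probability $\gamma=\mathbf P(Y_n\in\mathcal Y_0)$ is $1-p$ in (i) and $\beta$ in (ii). Assume $\gamma>0$, take $K$ large, and put $L=\lfloor\gamma K-C\rfloor\ge1$.

Draw $\kappa$ uniformly from $\{1,\dots,K\}$, independently of $T$. Using an independent sequence $z$ of uniform variables, generate the vector chain of Lemma 4.1 step by step, conditioning each step on $Y^\kappa_n=Y_n$. For every value of $\kappa$, the resulting process has the law given by the lemma. It is therefore independent of $\kappa$.

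Let $\mathcal C$ be the family of $L$-element subsets of $\{1,\dots,K\}$. Let $c_n\in\mathcal C$ consist of the first $L$ indices $k$ with $Y^k_n\in\mathcal Y_0$. Then:

- $c_n$ is a function of $\kappa$, $z$ and $Y_{n_0},\dots,Y_n$;
- the sequence $(c_n)$ is independent of $\kappa$;
- almost surely, $\kappa\notin c_n$ for every $n\in T$ with $n\ge n_0$.

Choose $\eta\in(0,L/K)$ and $M>|\mathcal C|$ with $|\mathcal C|/(M-|\mathcal C|)<\eta$. Let $\ell:\mathcal C\to\{1,\dots,M\}$ be an independent uniform injection. The action set is $\{0,1,\dots,M\}$. Action $0$ pays $\eta$, action $\ell(c)$ pays $1_{\{\kappa\in c\}}$, and all other actions pay zero.

Player 1 is told $\ell$ at stage $n_0$, and $c_n$ at each stage $n\ge n_0$. She plays $0$ before stage $n_0$ and $\ell(c_n)$ from then on. Player 2 is told $\kappa$ and $z$, and always plays $0$.

Before stage $n_0$, action $0$ is optimal for player 1. Afterwards her information is independent of $\kappa$, so each action $\ell(c)$ yields $L/K$ and is optimal.

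Player 2's information is a function of $T$, $\kappa$, $z$ and $(\ell(c))_{c\not\ni\kappa}$. Given all these variables, a non-zero action pays one with probability at most $|\mathcal C|/(M-|\mathcal C|)<\eta$. Action $0$ is thus optimal for her.

The profile is an equilibrium for every $\delta$. Its gap is $L/K-\eta$, which can be made arbitrarily close to $\gamma$.

## 5. Proofs

### 5.1. Proof of Theorem 2.2

We use the following consequence of Kellerer's (1984) duality theorem; see Beiglböck et al. (2009, Proposition 2.1). Let $\mu$ be a Borel probability on a Polish space $X$. Let $B\subseteq X^k$ be a Borel set that is null for every probability whose marginals all equal $\mu$. Then there is a $\mu$-null Borel set that contains at least one coordinate of every point of $B$.

**Lemma 5.1.** *If $1\le k<K(\mu)$, there is a $\sigma$-compact set $F$ of $\mu$-measure one, any $k$ members of which, distinct or not, have an infinite intersection. Moreover, $\mu$ is reliable if and only if $K(\mu)=\infty$, and then a single $F$ works for all $k$.*

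**Proof.** Apply the cited result to the Borel set of $k$-tuples with a finite intersection. Remove the null set, and use inner regularity to pass to a $\sigma$-compact subset of full measure.

If $K(\mu)=\infty$, intersect these sets over all $k$ and pass again to a $\sigma$-compact subset $F$ of full measure. Let $\mathcal F$ consist of the sets that contain all but finitely many elements of some finite intersection of members of $F$. This is a free filter containing $F$.

Conversely, if $\mu$ is reliable, any finite intersection of copies a.s. belongs to the filter, and so is infinite. $\square$

**Lemma 5.2.** *Let $F$ be a non-empty $\sigma$-compact family of subsets of $\mathbf N$ whose finite intersections are infinite. There is a Borel map $\lambda:A^{\mathbf N}\to A$ such that $\lambda(x)$ is a limit point of $x$, and $\lambda(x)=\lambda(y)$ whenever $x$ and $y$ agree on a member of $F$.*

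**Proof.** With $\mathcal F$ as above, put

$$B(x)=\bigcap_{R\in\mathcal F}\overline{\{x_n:n\in R\}}.$$

By the finite intersection property, $B(x)$ is non-empty and compact. It consists of limit points of $x$, since $\mathcal F$ contains the cofinite sets. For $T\in F$, replacing each $R$ by $R\cap T$ leaves the intersection unchanged. Hence $B(x)$ depends only on the restriction of $x$ to $T$.

We check measurability. Let $A'\subseteq A$ be closed and non-empty. By compactness, $B(x)\cap A'=\emptyset$ if and only if there are $k,l\in\mathbf N$ and $T_1,\dots,T_k\in F$ such that

$$\operatorname{dist}(x_n,A')\ge1/l\quad\text{for all }n\ge l\text{ in }T_1\cap\dots\cap T_k.$$

For fixed $k$ and $l$, this is a closed condition on $(x,T_1,\dots,T_k)$. Since $A^{\mathbf N}\times F^k$ is $\sigma$-compact, the set of such $x$ is $\sigma$-compact.

Thus $B$ is a Borel map into the space of non-empty compact subsets of $A$. Compose it with a Borel selector on that space (Kuratowski and Ryll-Nardzewski, 1965). $\square$

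We now prove (a), ending with the imitation argument of RSV. Let $i\to j$ be reliable, take $F$ and $\lambda$ from the lemmas, and set $\alpha=\lambda((a^j_n)_n)$. Then $\alpha$ is $\mathcal H^j$-measurable and belongs to $A^j_*$.

Player $i$ can apply $\lambda$ to the sequence that equals $a^j_n$ on $T_{ij}$ and a fixed action elsewhere. She obtains $\alpha$ a.s. By (1),

$$\mathbf EV^j=\mathbf E\,u(\omega,\alpha)=\mathbf E\,u(q^i,\alpha)\le\mathbf EV^i. \tag{4}$$

If $G^*$ is connected, all expected limit payoffs must be equal. Equality in (4) then gives $\alpha\in BR(q^i)$ a.s.

Part (b) was proved in Sections 4.1 and 4.2. $\square$

### 5.2. Proof of Theorem 2.3

**Upper bound in (a).** If $K(\mu)=\infty$, use Theorem 2.2. Otherwise let $K=K(\mu)\ge2$, and take $F$ from Lemma 5.1 with $k=K-1$. Write $A=\{0,1\}$.

For $x\in A^{\mathbf N}$, let $d(x)$ be the least $k\in\{0,\dots,K-1\}$ such that $x$ is eventually zero on the intersection of some $k$ members of $F$. The intersection of no members is $\mathbf N$. If there is no such $k$, put $d(x)=K$. As in Lemma 5.2, the sets $\{d\le k\}$ are $\sigma$-compact, so $d$ is Borel.

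If $d(x)>0$, then $x_n=1$ infinitely often. If $d(x)<K$, then $x_n=0$ infinitely often, by the choice of $F$.

Let $x$ be player 1's sequence of actions, and let $x'_n=x_n\chi_n$. Player 2 eventually knows $x'$. When $T\in F$,

$$d(x')\le d(x)\le d(x')+1.$$

The first inequality holds because $x'\le x$, and the second follows by adding $T$ to the list of sets. Put

$$h_1=\frac{d(x)}K,\qquad h_2=\min\Big\{1,\frac{d(x')+1/2}K\Big\}.$$

Each $h_i$ is $\mathcal H^i$-measurable, and $|h_1-h_2|\le1/(2K)$ a.s. The lottery that chooses action $1$ with probability $h_1$ is supported on $A^1_*$. By (1),

$$\mathbf EV^1-\mathbf EV^2\le\mathbf E\big[(h_1-h_2)(u(\omega,1)-u(\omega,0))\big]\le\frac1{2K}.$$

**Lower bound in (a).** Let $K=K(\mu)<\infty$. By (3), it suffices to couple $K$ copies so that their intersection is finite with probability arbitrarily close to one, and then to take $n_0$ large.

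Condition a coupling from Definition 2.1 on the intersection being finite. This gives a law $\nu$ whose marginals have bounded densities with respect to $\mu$. Shift all $K$ schedules together, and let $\nu_l$ be the average of the first $l$ shifts of $\nu$. The intersection is still finite $\nu_l$-a.s.

The shift acts on densities through the adjoint of its composition operator on $L^2(\mu)$. This adjoint is a contraction whose fixed vectors are the constants, by ergodicity. By the mean ergodic theorem, each marginal of $\nu_l$ converges to $\mu$ in total variation.

Once these distances are below $\eta$, maximal coupling lets us modify each coordinate, with probability at most $\eta$, so that its law becomes exactly $\mu$. The intersection remains finite with probability at least $1-K\eta$.

**Part (b).** Apply (1) to the $\mathcal H^2$-measurable action that equals $a^1_n$ if $n\in T$ and is fixed otherwise. This gives $\mathbf EV^2\ge\mathbf E\,u(\omega,a^1_n)-(1-p)$, and (2) yields the upper bound. The lower bound is Section 4.3 with specification (i). $\square$

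### 5.3. Proof of Theorem 2.4

For the lower bounds, we add to each action a payoff-irrelevant message from a finite set. Player 1's message is always blank. A myopic player 2 is indifferent between messages, and hers replace Nature's signals.

**Part (a).** Reliability is sufficient by Theorem 2.2. Suppose that $\mu$ is unreliable, and use the notation of Section 4.1 with $U=\{2\}$ and $J=\{1\}$.

Let $\omega_0$ consist of $\kappa$, $\theta$, a uniform residue $\psi$ modulo $K+1$, and a uniform variable $z$, all independent. Player 1 is told $m+\psi$ modulo $K+1$. Player 2 is told $T$, $\kappa$, $\psi$ and $z$. She uses $z$ to draw $Z$ conditionally on its $\kappa$th member being $T$. Then $(Z,\kappa,\theta,T)$ has the same law as in Section 4.1.

On $\Gamma$, for each $n\ge n_0$, player 2 sends $(\psi,c_n)$ at stage $n-1$. Her other messages are blank. Until a non-blank message arrives, player 1 finds both values of $\theta$ equally likely. Afterwards she knows $m$, and her information is a function of $(Z,m,\psi)$. She can therefore play $x_n$, and it is optimal.

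Player 2's information is again independent of $\theta$, so playing $-1$ is optimal. The gap is $\rho/(2K)>0$.

For Markov $\mu$, use Section 4.3(i) with $\omega_0=(\kappa,z,\ell)$, and let player 2 send $c_n$ at stage $n-1$. Player 1's information is unchanged, and we checked player 2's optimality conditionally on all of $T$. With Theorem 2.3(b), this gives the value $1-p$.

**Part (b).** For the lower bound, do the same with Section 4.3(ii). Player 2 knows $Y_n$, and hence $c_n$, at stage $n-1$.

For the upper bound we use inverse probability weights (Horvitz and Thompson, 1952). For $n\ge r+2$, let $p_n=\mathbf P(\chi_n=1\mid\chi_1,\dots,\chi_{n-2})$. Put $w_n=\chi_n/p_n$ if $p_n>0$, and $w_n=0$ otherwise. These weights are uniformly bounded, and their averages converge to $1-\beta$ by the ergodic theorem.

The action $a^1_n$ depends only on $\omega_0$, the players' randomizations and $\chi_1,\dots,\chi_{n-2}$. Player 2 sees it when $w_n>0$. Hence

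$$\mathbf E[w_nV^2]\ge\mathbf E[w_nu(\omega,a^1_n)]=\mathbf E[1_{\{p_n>0\}}u(\omega,a^1_n)]\ge\mathbf E\,u(\omega,a^1_n)-\beta.$$

Averaging over $n$ and using (2) gives $(1-\beta)\mathbf EV^2\ge\mathbf EV^1-\beta$. The gap is thus at most $\beta$.

**Part (c).** We consider deviations in which player 2 acts on a fictitious schedule. Fictitious state sequences are used in a similar way in dynamic sender–receiver games; see Renault, Solan and Vieille (2013).

Fix an equilibrium. Play is a function of the schedule and of variables independent of it, namely $\omega_0$ and the players' randomizations. Let $f_n(t)$ and $g_n(t)$ be the expected stage-$n$ payoffs of players 1 and 2 when the schedule is $t$. Put

$$W(t)=\sum_{l\ge1}\delta^{l-1}g_l(t),\qquad d_s(t)=\sup_{l,l'\ge s}|g_l(t)-g_{l'}(t)|.$$

Since $T$ is $\mathcal H^2$-measurable, $g_n(T)=\mathbf E[u(q^2,a^2_n)\mid T]$. By (2) and bounded convergence, this sequence converges a.s. Therefore

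$$\mathbf E\,d_s(T)\to0,\qquad\mathbf E[f_n(T)-g_{n+1}(T)]\to\mathbf EV^1-\mathbf EV^2. \tag{5}$$

Among the words of length $r$ with positive probability, let $v$ have the most ones. Fix $L\ge2$ and a word $w$ of length $L-2$ such that $vw$ has positive probability. For $s\ge r$, put $n=s+L$ and

$$H=\{(\chi_{s-r+1},\dots,\chi_s)=v\},\qquad H'=H\cap\{(\chi_{s+1},\dots,\chi_{n-2})=w\}.$$

Let $R$ be the set of stages at which $vw$, so placed, has a one. Assume that $R$ does not exclude $n$. Then $S=\{R\cup\{n\}\subseteq T\}$ has positive probability, and $S\subseteq H$ a.s. by the choice of $v$.

The probabilities of $H$, $H'$ and $S$ do not depend on $s$. Given $H$, the past $T\cap[1,s]$ and the future $T\cap(s,\infty)$ are independent, and $H'$ and $S$ depend only on the future. We claim that

$$\limsup_{s\to\infty}\mathbf E[f_n(T)-g_{n+1}(T)\mid H']\le0. \tag{6}$$

*Step 1: the events $H$ and $H'$ give comparable payoffs.* Following the equilibrium until stage $s$, and then repeating the last action, yields

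$$W_s(t)=\sum_{l\le s}\delta^{l-1}g_l(t)+\frac{\delta^s}{1-\delta}g_s(t).$$

We have $|W-W_s|\le\delta^sd_s/(1-\delta)$.

If the schedule is revealed day by day, $W_s$ depends only on the past, so $\mathbf E[W_s\mid H]=\mathbf E[W_s\mid H']$.

If it is pre-selected, player 2 can deviate on $H'$ as follows. She replaces the future by an independent draw from its law given $H$, follows her strategy for the resulting schedule until stage $s$, and then repeats her last action. This is feasible because the past is unchanged. The equilibrium condition gives $\mathbf E[W_s\mid H]\le\mathbf E[W\mid H']$.

In both cases, (5) implies

$$\mathbf E[W\mid H]\le\mathbf E[W\mid H']+o(\delta^s). \tag{7}$$

*Step 2: pretending that $H'$ holds.* On $H$, player 2 forms a schedule $\tilde T$ from the true past and an independent draw of the future given $H'$. Conditionally on $H$, this schedule has the law of $T$ given $H'$ and is independent of $S$.

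She follows her strategy for $\tilde T$, discarding observations outside $\tilde T$. She continues through stage $n-1$, unless she first lacks an observation that $\tilde T$ requires. Afterwards she repeats her last action, except that on $S$ she plays $a^1_n$ at the single stage $n+1$. Outside $H$ she does not deviate.

This is feasible under both timings. In the day-by-day case her play is unchanged through stage $s$, and at stage $s+1$ she knows whether $H$ holds.

Condition on $(T,\tilde T)$. While the simulation lasts, both players act as they would under $\tilde T$. On $S$ it lasts through stage $n-1$, so $a^1_n$ is also the action played under $\tilde T$, and copying it yields $f_n(\tilde T)$. Each stage $l\le s$ yields $g_l(\tilde T)$. Every remaining stage yields $g_{l'}(\tilde T)$ for some $l'\ge s$. Her total payoff is thus at least

$$W(\tilde T)-\frac{\delta^s}{1-\delta}d_s(\tilde T)+1_S\,\delta^n\big(f_n(\tilde T)-g_{n+1}(\tilde T)\big).$$

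The deviation is not profitable, so

$$\mathbf E[W\mid H]\ge\mathbf E[W\mid H']-o(\delta^s)+\mathbf P(S\mid H)\,\delta^{s+L}\,\mathbf E[f_n-g_{n+1}\mid H'].$$

Since $\delta>0$ and $L$ is fixed, this inequality and (7) prove (6).

*Step 3: summing over words.* Fix $L_0$. For large $n$, classify schedules by the last occurrence of $v$ that ends in $[n-L_0,n-2]$, and by the word that follows it up to stage $n-2$. This gives finitely many disjoint events of the form $H'$, indexed by pairs $(L,w)$ that do not depend on $n$. By irreducibility, the probability $\eta(L_0)$ of no occurrence tends to zero as $L_0\to\infty$.

The events for which $R$ excludes $n$ have total probability at most $\beta'$. Inequality (6) applies to each of the others. As payoffs lie in $[0,1]$, (5) shows that the gap is at most $\beta'+\eta(L_0)$. Let $L_0\to\infty$.

Finally, if a run of $r+1$ ones has positive probability, so do runs of every length. No finite set then excludes any stage, and $\beta'=0$. $\square$

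### 5.4. Proof of Proposition 2.5

By assumption, $u(\omega,a^j_n)=u(q^j,a^j_n)$ a.s., and this converges to $V^j$ by (2). Hence $u(\omega,a)=V^j$ for all $a\in A^j_*$, a.s.

Let $i\to j$ be a link. Applying Lemma 5.2 with $F=\{\mathbf N\}$ to the observed subsequence, player $i$ selects an $\mathcal H^i$-measurable element of $A^j_*$. By (1), $V^i\ge\mathbf E[V^j\mid\mathcal H^i]$.

We conclude as RSV do. Every link lies on a cycle, so the expectations are equal, and $V^i=\mathbf E[V^j\mid\mathcal H^i]$. Therefore

$$\mathbf E[(V^j-V^i)^2]=\mathbf E[(V^j)^2]-\mathbf E[(V^i)^2].$$

The right-hand sides sum to zero around a cycle, so $V^i=V^j$ a.s. on every link. $\square$
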